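# Squared QLP Algorithm for Revealing Every Rank of a Matrix in Doubly Logarithmically Many Unpivoted Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection-based partial QLP (PbP-QLP) algorithm of Kaloorazi and Chen factors a matrix using only products and unpivoted QR factorizations. Its rank-revealing bound relies on a spectral gap, and we show that it can fail when the sample size $d$ exceeds the target rank. We replace the last stage of the algorithm by a squaring recursion on a triangular factor. With no further access to the data and no gap assumption, $O(\log(\epsilon^{-1}\log d))$ steps reveal every rank, and every singular value of both diagonal blocks, to within a factor $1+\epsilon$ relative to the sampled matrix. Power iteration needs exponentially more steps. The guarantee holds in floating point arithmetic, and the precision of the recursion does not depend on the condition number. Among algorithms composed of products, inverses, unpivoted QR factorizations and random rotations, the number of steps is optimal up to a factor of two and an additive constant.

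## I. Introduction

Subspace tracking, regularized least squares and data compression all require finding where the singular values of a matrix become small. A triangular factorization answers this question if its leading and trailing blocks reproduce the large and the small singular values. The rank is seldom known beforehand, so one factorization should do this for every position of the split.

Column-pivoted QR and Stewart's pivoted QLP [2] are the classical tools, but pivoting is expensive in data movement. Randomized methods avoid it by mixing the columns first. In particular, PbP-QLP [1] draws $d$ Gaussian samples, takes $q$ power steps, and otherwise uses only unpivoted QR. The main theorem of [1], Theorem 1 there, asserts that the trailing block of its triangular factor satisfies

$$
\|R_{22}\|_2\le \sigma_{k+1}+\frac{\delta_k^{2q+2}\sigma_1\omega}{\sqrt{1+\delta_k^{4q+4}\omega^2}},\qquad \delta_k=\frac{\sigma_{d-p+1}}{\sigma_k}. \tag{1}
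$$

Here $0\le p\le d-k$, and $\omega$ is the random quantity defined in Section IV-B.

This bound is informative only if the spectrum decays and $\sigma_1/\sigma_{k+1}$ is moderate. There is also a more basic obstacle. The first $k$ columns of an unpivoted QR factorization do not depend on the later columns, so the extra $d-k$ samples cannot improve them. Section V shows that (1) can fail for this reason. Our aim is to obtain the conclusion $\|R_{22}\|_2\approx\sigma_{k+1}$ for all matrices and all $k$, with the same tools and as few operations as possible.

### A. Our Contributions

We keep the sampling stage of PbP-QLP and change only its $d\times d$ stage. The resulting algorithm, squared QLP (S-QLP), has the following properties for failure probability $\Upsilon$.

1. After $s=\log_2(\epsilon^{-1}\log(d/\Upsilon))+O(1)$ steps, each consisting of one unpivoted QR and one triangular product,
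$$
\sigma_j(R_{22})\le(1+\epsilon)\,\sigma_{k+j}\qquad\text{for all $k$ and $j$ simultaneously.} \tag{2}
$$
This holds for every $q\ge0$. Corresponding bounds hold for $R_{11}$, for the blocks of $L$, and for the diagonal entries (Theorems 1 and 2).

2. The guarantee survives rounding. The recursion needs $\log_2(s/\epsilon)+O(\log(d/\Upsilon))$ bits of precision whatever the condition number, although it represents the $2^s$-th power of a Gram matrix (Theorem 3).

3. Every circuit of products, inverses, unpivoted QR factorizations and random rotations needs depth $\log_2(\epsilon^{-1}\log d)-O(1)$ to achieve (2), even for $k=j=1$ (Theorem 4).

### B. Notation

The input $A\in\mathbb R^{n_1\times n_2}$, $n_1\ge n_2$, has the thin SVD $U\Sigma V^T$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_i=0$ for $i>n_2$. For nonsingular $X$, we write $\mathrm{qf}(X)$ and $\mathrm{rf}(X)$ for its unpivoted QR factors, where $\mathrm{rf}(X)$ has positive diagonal. The leading $k\times k$ block of $X$ is $X_{[k]}$, its condition number is $\kappa(X)$, and

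$$
\chi(X)=\max\{\|X\|_2,\|X^{-1}\|_2\}.
$$

The function $\chi$ is submultiplicative and is unchanged by transposition and by orthogonal factors. A diagonal matrix is *ordered* if its entries are positive and nonincreasing. Logarithms without a subscript are natural.

Section II reviews earlier work, and Section III presents the algorithm. Section IV states the theorems, Section V works out an example, and Section VI concludes. The appendices contain the proofs.

## II. Related Works

### A. Deterministic Methods

- *Pivoted factorizations.* For a prescribed $k$, strong rank-revealing QR [3] approximates the singular values of a $d\times d$ matrix within a factor of order $\sqrt{k(d-k)}$.
- *QLP sweeps.* Repeatedly factoring the transposed triangular factor improves these estimates at a rate governed by singular value ratios [2], [4], [5].
- *Squaring.* The idea of accelerating a triangular iteration by passing from the factors of $M^t$ to those of $M^{2t}$ is due to Rutishauser and Bauer [6], [7]. Our recursion is a Cholesky form of it. We also use the device from Wilkinson's convergence proof for the QR algorithm [8], which moves a diagonal matrix through a triangular one. Stewart [9] used graded triangular factors to represent long products.

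We do not claim the squaring idea. Our contribution is the gap-free guarantee for this recursion, its validity at a precision independent of the condition number, and the matching lower bound.

### B. Randomized Methods

Demmel, Dumitriu and Holtz [10] introduced RURV, an unpivoted QR factorization after a Haar rotation. Ballard et al. [11] showed that it reveals a prescribed rank within a factor $O(\sqrt{k(d-k)}/\Upsilon)$. PowerURV [12] and PbP-QLP [1] add power iteration. By the range-finder bounds of [13], [14], $m$ applications of the matrix reduce a polynomial factor to its $m$-th root. Reaching $1+\epsilon$ in this way takes of order $\epsilon^{-1}\log d$ applications. The randomized QLP of [15] retains pivoting.

Spectral divide and conquer can also be built from products and QR factorizations, together with shifts and additions. Repeated squaring is used in [16] to compute one spectral split at a time. Shah [17] gives a Hermitian eigensolver with nearly optimal precision, and we adopt essentially his model of arithmetic. These methods control absolute error. To resolve all singular values to relative accuracy $\epsilon$, they must be run with tolerance about $\epsilon/\kappa$, so the precision required of their iterations depends on $\kappa$.

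Our only probabilistic ingredient in the $d\times d$ stage is that the leading blocks of a Gaussian matrix are polynomially conditioned. Much finer estimates of this kind appear in [18], [19].

## III. Squared QLP (S-QLP)

### A. Computation of S-QLP

Let $2\le d\le\operatorname{rank}(A)$. The first stage is that of [1]. Draw a standard Gaussian $\Phi\in\mathbb R^{n_1\times d}$, let $\bar P$ be the Q-factor of $(A^TA)^qA^T\Phi$, and compute the QR factorization

$$
D=A\bar P=\bar QB.
$$

The $d\times d$ matrix $B$ is almost surely nonsingular. (If the rank of $A$ is below $d$, the surplus columns of $D$ vanish almost surely and can be discarded.) PbP-QLP takes $B$ as its factor $R$. We process $B$ as follows.

**Algorithm 1: second stage of S-QLP**

*Input:* nonsingular $B\in\mathbb R^{d\times d}$ and an integer $s$.

1. Draw a standard Gaussian $G\in\mathbb R^{d\times d}$ and set $\Omega=\mathrm{qf}(G)$.
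2. Set $F_0=\mathrm{rf}(B\Omega)^T$.
3. For $j=0,\dots,s-1$, set $F_{j+1}=F_j\,\mathrm{rf}(F_j)^T$.
4. Set $W=\mathrm{qf}(F_s)$ and $\check P=\Omega W$.
5. Compute the QR factorization $B\check P=\widetilde QR$.
6. Compute the QR factorization $R^T=\widetilde PL^T$.

With $Q=\bar Q\widetilde Q$ and $P=\bar P\check P\widetilde P$, we have $QLP^T=A\bar P\bar P^T$.

**Justification and relation to PbP-QLP.** The matrix $\mathrm{rf}(F_j)^T$ is the result of one ordinary QLP sweep. Multiplying it by $F_j$ squares the Gram matrix:

$$
F_{j+1}F_{j+1}^T=F_j(F_j^TF_j)F_j^T=(F_jF_j^T)^2. \tag{3}
$$

Thus $s$ steps do the work of $2^s$ power iterations on $B^TB$. The rank-$d$ approximation is the same as that of PbP-QLP, but its bases, and hence its truncations, are different.

### B. Scaled S-QLP

The columns of $F_j$ soon differ enormously in size. We therefore store $F_j=N\Delta$, where $N$ is lower triangular with diagonal entries in $[1,2)$. The diagonal matrix $\Delta$ consists of powers of two and is stored through its integer exponents. Since $\mathrm{rf}(F_j)=\mathrm{rf}(N)\Delta$, one pass of Step 3 becomes

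$$
S=\mathrm{rf}(N),\qquad Y=\Delta^2S^T\Delta^{-2},\qquad F_{j+1}=(NY)\Delta^2. \tag{4}
$$

Entries of $Y$ below the unit roundoff may be set to zero. We keep the lower triangle of the computed $NY$ and renormalize its columns by powers of two. In Step 4 we use $\mathrm{qf}(F_s)=\mathrm{qf}(N)$.

## IV. Theoretical Analysis of S-QLP

Let $\gamma_1\ge\dots\ge\gamma_d>0$ be the singular values of $B$, and let $\Gamma=\operatorname{diag}(\gamma_i)$. These are also the singular values of $A\bar P$. Hence $\gamma_i\le\sigma_i$, with equality when $d=n_2$. Fix $0<\epsilon\le1$ and $0<\Upsilon\le1/2$, and set

$$
\nu=\frac d\Upsilon,\qquad s=\left\lceil\log_2\frac{20\log\nu}{\log(1+\epsilon)}\right\rceil. \tag{5}
$$

For $1\le k<d$, partition

$$
R=\begin{bmatrix}R_{11}&R_{12}\\0&R_{22}\end{bmatrix},\qquad
L=\begin{bmatrix}L_{11}&0\\L_{21}&L_{22}\end{bmatrix}
$$

with leading blocks of order $k$.

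### A. Every Rank is Revealed in $R$ and $L$

**Theorem 1.** *For every nonsingular $B$, with probability at least $1-\Upsilon$ over $G$,*

$$
\chi(\Gamma^{-1}R)=\chi(\Gamma^{-1}L)\le\nu^{10/2^s}\le1+\epsilon. \tag{6}
$$

*On this event, simultaneously for all $k$ and all admissible $i,j$, the ratios*

$$
\frac{\sigma_i(R_{11})}{\gamma_i},\qquad\frac{\sigma_j(R_{22})}{\gamma_{k+j}},\qquad\frac{R(i,i)}{\gamma_i} \tag{7}
$$

*lie in $[(1+\epsilon)^{-1},1+\epsilon]$, and so do the same ratios for $L$. In particular, (2) holds.*

*Proof.* See Appendix A.

**Remark 1.** Compared with (1), the bound $\|R_{22}\|_2\le(1+\epsilon)\sigma_{k+1}$ involves neither a gap nor $\sigma_1$, and it is independent of $n_1$, $n_2$ and $q$. Each additional step takes the square root of the factor $\nu^{10/2^s}$.

### B. Estimated Singular Values and Low-Rank Approximation

We next combine Theorem 1 with standard estimates for the first stage [13], [14]. Let $0\le p<d$ and $r=d-p$. Split $U^T\Phi$ into its first $r$ rows $\Phi_1$ and its remaining rows $\Phi_2$, and set

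$$
\omega=\|\Phi_2\|_2\|\Phi_1^\dagger\|_2,\qquad\delta_i=\sigma_{r+1}/\sigma_i.
$$

Let $Q_1$ and $P_1$ consist of the first $k$ columns of $Q$ and $P$.

**Theorem 2.** *Suppose that (6) holds and $\Phi_1$ has full row rank. For every $k<d$ and $i\le\min\{k,r\}$, each of $\sigma_i(R_{11})$, $\sigma_i(L_{11})$ and $L(i,i)$ is at least*

$$
\frac{\sigma_i}{(1+\epsilon)\min\left\{(1+\delta_i^{4q+2}\omega^2)^{1/2},\ (1+\omega^2)^{1/(4q+4)}\right\}}. \tag{8}
$$

*Moreover,*

$$
\|A-Q_1L_{11}P_1^T\|_2^2\le(1+\epsilon)^2\sigma_{k+1}^2+(1+\omega^2)^{1/(2q+1)}\sigma_{r+1}^2. \tag{9}
$$

*Proof.* See Appendix B.

**Remark 2.** By [14, Theorem 5.8], as used in [1], with probability at least $1-\Upsilon$ over $\Phi$,

$$
\omega\le\frac{e\sqrt d}{p+1}\Big(\frac2\Upsilon\Big)^{1/(p+1)}\Big(\sqrt{n_2-d+p}+\sqrt d+\sqrt{2\log(2/\Upsilon)}\Big).
$$

For fixed $\Upsilon$ and $p=\lfloor d/2\rfloor$, this is $O(\sqrt{n_2/d})$. Thus oversampling now benefits every leading block and every truncation.

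### C. Round-off Error Bounds

A routine with unit roundoff $u$ is assumed to satisfy the following conditions, where $\rho=d^{c_0}u$ and $c_0\ge1$ is a constant.

- A computed product differs from $XY$ by at most $\rho\|X\|_2\|Y\|_2$ in Frobenius norm.
- A computed QR factorization of $X$ consists of $\widehat W$ and an upper triangular $\widehat S$ with nonnegative diagonal. For some orthogonal $W$, we have $\|\widehat W-W\|_F\le\rho$ and $\|W\widehat S-X\|_F\le\rho\|X\|_2$.
- The sampled matrix differs from an exact Gaussian $G$ by at most $\rho\|G\|_F$ in Frobenius norm.

These bounds include the rounding of the arguments. The first two hold for conventional multiplication and Householder QR [20], and for the fast routines of [10]. Scaling by powers of two is exact, and overflow and underflow in the scaled quantities are ignored as usual.

**Theorem 3.** *There is a constant $c$, depending only on $c_0$, with the following property. Run Step 3 of Algorithm 1 in the form (4) with unit roundoff $u_*$, and run the other steps with unit roundoff $u$, where*

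$$
u_*\le\frac{\epsilon}{s\,\nu^{c}},\qquad u\le\frac{u_*}{\kappa(B)}. \tag{10}
$$

*Then, with probability at least $1-\Upsilon$, the computed factors satisfy*

$$
\chi(\Gamma^{-1}\widehat R)\le1+\epsilon,\qquad\chi(\Gamma^{-1}\widehat L)\le1+\epsilon,
$$

*and therefore all the bounds on the ratios (7). In addition, the computed $\widetilde Q$ and $\check P\widetilde P$ are within $O(\rho)$ of orthogonal matrices $Q_\circ$ and $P_\circ$ for which $\|B-Q_\circ\widehat LP_\circ^T\|_F=O(\rho)\|B\|_2$.*

*Proof.* See Appendix C.

**Remark 3.** The condition number affects only a constant number of matrix operations. Some dependence on it is unavoidable, since rounding $B$ can already change $\gamma_d$ by a relative amount of order $u\,\kappa(B)$. For comparison, the matrix $(B^TB)^{2^s}$ that the recursion represents has condition number $\kappa(B)^{2^{s+1}}$. The constant $c$ from our proof is large, so the theorem is asymptotic and does not certify double precision.

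**Remark 4.** A singular or nearly singular $B\ne0$ can be handled by the usual Gaussian perturbation [18]. Add $\mu\|B\|_2G_1$, where $G_1$ is an independent Gaussian matrix and $\mu=\nu^5u/u_*\le1$. Shifting a normal variable cannot increase the probability that it lies near zero. The argument leading to (14) therefore shows that, with probability at least $1-\Upsilon$, we have $\|G_1\|_F\le\nu$ and the perturbed matrix has condition number at most $2\nu^4/\mu\le u_*/(2u)$. Theorem 3 applies to that matrix, at the price of a relative backward error $O(\nu^6u/u_*)$.

### D. Lower Bound on the Number of Steps

A *QR circuit* is a fixed acyclic network that operates on $d\times d$ matrices. Its sources are the input $B$ and any number of random orthogonal matrices, whose joint law is arbitrary but does not depend on $B$. Each gate returns $XY$, $\mathrm{qf}(X)$ or $\mathrm{rf}(X)$, and arguments may be transposed or inverted free of charge. The *depth* is the largest number of gates on a path.

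On square inputs, this class contains RURV, PowerURV, PbP-QLP with $d=n_2$, any fixed number of further QLP sweeps, and Algorithm 1. Gaussian starting matrices are covered because $\mathrm{qf}(XG)=\mathrm{qf}(X\,\mathrm{qf}(G))$. The class excludes additions, pivoting and data-dependent branching.

**Theorem 4.** *Let $d\ge6$ and $\epsilon>0$. Suppose a QR circuit of depth $\ell$ outputs an orthogonal matrix with first column $x$, and that for every nonsingular $B$,*

$$
\|(I-xx^T)B\|_2\le(1+\epsilon)\sigma_2(B) \tag{11}
$$

*with probability at least $1/2$. Then*

$$
\ell\ge\log_2\frac{\log((d-1)/4)}{\log(1+\epsilon)}-3.
$$

*Proof.* See Appendix D.

**Remark 5.** If $B=QRP^T$ and $x$ is the first column of $Q$, the left side of (11) is $\|R_{22}\|_2$ for $k=1$. For fixed $\Upsilon$, the lower bound is $s-O(1)$, while Algorithm 1 produces $\widetilde Q$ at depth $2s+6$. In exact arithmetic one may square $F_0F_0^T$ explicitly and obtain the same $\widetilde Q$ at depth $s+O(1)$. For $\epsilon\le1$, the optimal depth in exact arithmetic is therefore $\log_2(\epsilon^{-1}\log d)+O(1)$.

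### E. Computational Cost

Algorithm 1 performs $s+5$ unpivoted QR factorizations and $s+O(1)$ products, all of order $d$. With conventional routines, the total cost of S-QLP is

$$
O\big((q+1)n_1n_2d+s\,d^3\big).
$$

It makes the same $2q+2$ passes over $A$ as PbP-QLP, and has the same order of cost whenever $sd^2\le n_1n_2$.

## V. An Example

We report no numerical simulations. Instead we compare the two algorithms on a matrix for which PbP-QLP can be analyzed exactly.

Let $n_2>d$ and $\alpha=(1+\epsilon)^2$. Let $A$ have rank $d$, with $\sigma_1=\alpha$ and $\sigma_2=\dots=\sigma_d=1$. Take $k=1$ and $p=0$. Then $\delta_1=0$, so (1) asserts that $\|R_{22}\|_2\le1$.

Almost surely $\bar P$ spans the row space of $A$. The first column $x$ of the Q-factor of PbP-QLP is proportional to $(AA^T)^{q+1}\Phi e_1$. Put $m=2q+2$ and $g=U^T\Phi e_1$. Then

$$
\|R_{22}\|_2^2=\|(I-xx^T)A\|_2^2=1+(\alpha^2-1)(1-f^2), \tag{12}
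$$

where $f=x^TUe_1$ satisfies

$$
f^2=\frac{\alpha^{2m}g_1^2}{\alpha^{2m}g_1^2+g_2^2+\dots+g_d^2}.
$$

Thus $\|R_{22}\|_2>1$ almost surely, and (1) fails. The step at issue in [1, Appendix A] passes from the equality of two $d$-dimensional ranges to the equality of the spans of their first $k$ basis vectors.

The failure is substantial. We have $\mathbb Ef^2\le\alpha^{2m}/d$, so for fixed $q$ the norm $\|R_{22}\|_2$ tends to $\sigma_1$ in probability as $d\to\infty$. By (12), the inequality $\|R_{22}\|_2\le1+\epsilon$ requires $f^2\ge\alpha/(\alpha+1)>1/2$. By Markov's inequality, it can hold with probability $1/2$ only if

$$
m\ge\frac{\log(d/4)}{4\log(1+\epsilon)}.
$$

This is the familiar rate of the power method with a random start [21].

For $d=1000$ and $\epsilon=10^{-4}$, PbP-QLP therefore needs more than $13{,}800$ passes to succeed half the time. S-QLP succeeds with probability at least $0.999$ using two passes and $s=22$.

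## VI. Conclusion

Adding one triangular product to each QLP sweep gives a pivot-free factorization that reveals all ranks of the sampled matrix to within $1+\epsilon$ after $O(\log(\epsilon^{-1}\log d))$ sweeps. No spectral gap is needed, and neither the number of sweeps nor their precision depends on the condition number. Within the class of QR circuits, this order cannot be improved. It remains to find realistic constants in Theorem 3 and to determine whether shifts can beat the bound of Theorem 4.

## Appendix A: Proof of Theorem 1

For positive definite $M$ and $M'$, let $\operatorname{dist}(M,M')$ be the least $h\ge0$ such that

$$
e^{-2h}M\preceq M'\preceq e^{2h}M.
$$

This is half of Thompson's metric. It obeys the triangle inequality and is invariant under simultaneous orthogonal similarity. The Löwner–Heinz inequality [22] states that $0\preceq M\preceq M'$ implies $M^a\preceq M'^a$ for $0\le a\le1$. Hence

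$$
\operatorname{dist}(M^{1/t},M'^{1/t})\le\operatorname{dist}(M,M')/t\qquad(t\ge1). \tag{13}
$$

**Lemma 1.** *Let $\Lambda$ be ordered and $T$ upper triangular. Then $\|\Lambda^{-1}T\Lambda\|\le\|T\|$ in the spectral and Frobenius norms. If $T$ is nonsingular, then $\chi(\Lambda^{-1}T\Lambda)\le\chi(T)$. For lower triangular $T$, the same holds for $\Lambda T\Lambda^{-1}$.*

*Proof.* Let $\xi$ be a standard Cauchy variable, so that $\mathbb Ee^{\mathrm i\xi y}=e^{-|y|}$. Comparing entries gives

$$
\Lambda^{-1}T\Lambda=\mathbb E\big[\Lambda^{\mathrm i\xi}T\Lambda^{-\mathrm i\xi}\big].
$$

The matrices $\Lambda^{\mathrm i\xi}$ are unitary, which proves the first claim. Applying it to $T^{-1}$ and to transposes gives the others. ∎

**Lemma 2.** *Let $\Lambda$ be ordered and $X=X_LX_U$, with nonsingular lower and upper triangular factors. Then*

$$
\chi\big(\Lambda^{-1}\mathrm{rf}(\Lambda X)\big)\le\chi(X_L)\chi(X_U).
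$$

*Proof.* Let $S=\mathrm{rf}(\Lambda X_L\Lambda^{-1})$. By Lemma 1, $\chi(S)\le\chi(X_L)$. Since $\Lambda X=(\Lambda X_L\Lambda^{-1})\Lambda X_U$, the factor $\mathrm{rf}(\Lambda X)$ equals $S\Lambda X_U$ up to the signs of its rows. Now apply Lemma 1 to $\Lambda^{-1}S\Lambda$. ∎

Put $K=\nu^{10}$. Call $Z$ *regular* if $\chi(Z)\le2$ and $\sigma_{\min}(Z_{[k]})\ge2\nu^{-4}$ for all $k$.

**Lemma 3.** *Let $Z$ be regular and $t\ge1$. Let $F$ be lower triangular with positive diagonal and $FF^T=Z\Gamma^{2t}Z^T$, and let $W=\mathrm{qf}(F)$. Then*

$$
\chi(F\Gamma^{-t})\le K,\qquad
\operatorname{dist}\big(W^T(FF^T)^{1/t}W,\Gamma^2\big)\le\frac{\log K}{t}.
$$

*Proof.* Let $\beta=\nu^4/2$, and factor $X=Z^T=X_LX_U$ with $X_L$ unit lower triangular. Column $k$ of $X_U^{-1}$ is $X_{[k]}^{-1}e_k$ padded with zeros. Therefore

$$
\|X_U^{-1}\|_2\le\sqrt d\,\beta,\qquad\|X_L\|_2=\|XX_U^{-1}\|_2\le2\sqrt d\,\beta.
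$$

Row $k$ of $X_L^{-1}$ is $(-y^TX_{[k-1]}^{-1},1,0,\dots,0)$, where $y^T$ holds the first $k-1$ entries of row $k$ of $X$. Its norm is at most $\sqrt{4\beta^2+1}\le\sqrt5\beta$. Therefore

$$
\|X_L^{-1}\|_2\le\sqrt{5d}\,\beta,\qquad\|X_U\|_2\le2\sqrt{5d}\,\beta.
$$

Since $d\le\nu/2$ and $\nu\ge4$, we get $\chi(X_L)\chi(X_U)\le10d\beta^2\le K$. By uniqueness of the Cholesky factor, $F^T=\mathrm{rf}(\Gamma^tX)$. Lemma 2 now gives the first claim.

Let $S=\mathrm{rf}(F)$. The matrix $S\Gamma^{-t}=W^TF\Gamma^{-t}$ is upper triangular and has $\chi\le K$. By Lemma 1, $\chi(\Gamma^{-t}S)\le K$. Since $W^TFF^TW=SS^T$, this means

$$
K^{-2}\Gamma^{2t}\preceq W^TFF^TW\preceq K^2\Gamma^{2t}.
$$

The second claim follows from (13). ∎

*The random event.* Let $B=U_B\Gamma V_B^T$ be an SVD. The matrix $G'=V_B^TG$ is standard Gaussian. The norm of row $i$ of $(G'_{[k]})^{-1}$ is the reciprocal of the distance from column $i$ of $G'_{[k]}$ to the span of the other columns. This distance has the law of the absolute value of a standard normal variable.

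Over all $k$ there are at most $d^2$ such distances, and each is below $\Upsilon/(2d^2)$ with probability at most $\Upsilon/(2d^2)$. Also, by Markov's inequality, $\|G\|_F^2\le2d^2/\Upsilon$ with probability at least $1-\Upsilon/2$. Thus, with probability at least $1-\Upsilon$, this bound holds together with $\|(G'_{[k]})^{-1}\|_2\le2d^{5/2}/\Upsilon$ for all $k$. In that case

$$
\frac{\sigma_{\min}(G'_{[k]})}{\|G\|_F}\ge\frac{\Upsilon^{3/2}}{2\sqrt2\,d^{7/2}}\ge2.8\,\nu^{-4}\qquad\text{for all }k. \tag{14}
$$

*Completion of the proof.* Assume (14), and let $Z=\Omega^TV_B$. We have $G'_{[k]}=(Z^T)_{[k]}\,\mathrm{rf}(G)_{[k]}$, so the orthogonal matrix $Z$ is regular. Put

$$
M=\Omega^TB^TB\Omega=Z\Gamma^2Z^T,\qquad t=2^s.
$$

By (3), $F_sF_s^T=M^t=Z\Gamma^{2t}Z^T$. Since $R^TR=W^TMW$, Lemma 3 gives $\chi(R\Gamma^{-1})\le K^{1/t}$. Lemma 1 then gives $\chi(\Gamma^{-1}R)\le K^{1/t}$. As $L=R\widetilde P$, this proves (6).

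Finally, write $R=\Gamma T$. A contiguous principal block $T'$ of the triangular matrix $T$ has as its inverse the corresponding block of $T^{-1}$, so $\chi(T')\le\chi(T)$. The matching block of $R$ is $\Gamma'T'$, where $\Gamma'$ is the matching block of $\Gamma$. Its singular values are therefore within a factor $\chi(T)$ of those of $\Gamma'$. This bounds all the ratios (7), and the same argument applies to $L$. ∎

## Appendix B: Proof of Theorem 2

Put $m=2q+1$. For nonzero $z\in\mathbb R^r$ supported on its first $i$ coordinates, define

$$
y=U^T\Phi\Phi_1^\dagger z=\begin{bmatrix}z\\\Phi_2\Phi_1^\dagger z\end{bmatrix},\qquad x=V\Sigma^my.
$$

These vectors $x$, together with zero, form an $i$-dimensional subspace of the range of $\bar P$. With $b=\|\Sigma_{[r]}^mz\|_2\ge\sigma_i^m\|z\|_2$, we have

$$
\|Ax\|_2\ge\sigma_ib,\qquad\|x\|_2^2\le b^2(1+\delta_i^{2m}\omega^2).
$$

Hölder's inequality also gives

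$$
\frac{\|Ax\|_2}{\|x\|_2}=\frac{\|\Sigma^{m+1}y\|_2}{\|\Sigma^my\|_2}
\ge\left(\frac{\|\Sigma^{m+1}y\|_2}{\|y\|_2}\right)^{1/(m+1)}
\ge\frac{\sigma_i}{(1+\omega^2)^{1/(2m+2)}}.
$$

By the Courant–Fischer theorem, both lower bounds on $\|Ax\|_2/\|x\|_2$ are lower bounds on $\gamma_i$. Together with (7), they prove (8).

Next, with $Q=[Q_1\ \ Q_2]$,

$$
A-Q_1L_{11}P_1^T=Q_2[L_{21}\ \ L_{22}]P^T+A(I-PP^T).
$$

The two terms have orthogonal row spaces, so the squared norm of their sum is at most the sum of their squared norms. By (6), the first has norm at most $(1+\epsilon)\gamma_{k+1}\le(1+\epsilon)\sigma_{k+1}$. For the second, the deterministic range-finder bounds [13, Theorems 9.1 and 9.2], applied to $A^T$, give

$$
\|A(I-\bar P\bar P^T)\|_2\le(1+\omega^2)^{1/(4q+2)}\sigma_{r+1}.
$$

Since $PP^T=\bar P\bar P^T$, (9) follows. ∎

## Appendix C: Proof of Theorem 3

The rounding errors depend on $G$, so Theorem 1 cannot simply be applied to a perturbed input. We argue deterministically on the event (14). The first lemma collects standard perturbation facts, which we prove for completeness. We also use the inequality $\log\chi(I+E)\le2\|E\|_2$, valid for $\|E\|_2\le1/2$.

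**Lemma 4.**

*(a) If $\|Z^TZ-I\|_F\le a\le1/4$, then $\|\mathrm{rf}(Z)-I\|_F\le a$.*

*(b) If $\|E\|_F\le h\le1/12$, then $\|\mathrm{rf}(I+E)-I\|_F\le3h$ and $\|\mathrm{qf}(I+E)-I\|_F\le4h$.*

*(c) Under the hypothesis of (b), $I+E$ has an LU factorization whose factors are both within $2h$ of $I$ in Frobenius norm.*

*Proof.* We may assume $a,h>0$.

(a) Let $C=Z^TZ-I$, and let $I+H$ be the upper Cholesky factor of $I+\tau C$ for $0\le\tau\le1$. Then $H+H^T=\tau C-H^TH$. Since $H$ is triangular, $f=\|H\|_F$ satisfies $\sqrt2f\le a+f^2$. This excludes $f=a$. As $f$ is continuous in $\tau$ and starts at zero, it stays below $a$.

(b) Part (a) with $a=3h$ gives the first bound. For the second, if $I+E=OS$ is the QR factorization, then $O-I=E-O(S-I)$.

(c) All leading blocks of $I+\tau E$ are nonsingular. Write $I+\tau E=(I+H_1)(I+H_2)$, with $H_1$ strictly lower triangular and $H_2$ upper triangular. Then $f=\|H_1+H_2\|_F$ satisfies $f^2=\|H_1\|_F^2+\|H_2\|_F^2$ and $f\le h+f^2/2$. This excludes $f=2h$, and continuity again applies. ∎

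**Lemma 5.** *If $M\succ0$ and $\|E\|_F\le h\le1/12$, then there is an orthogonal $O$ with $\|O-I\|_F\le4h$ and*

$$
\operatorname{dist}\big((I+E)M(I+E)^T,\ OMO^T\big)\le6h.
$$

*Proof.* After an orthogonal change of basis, $M=\Lambda^2$ with $\Lambda$ ordered. Take the QR factorization $I+E=OS$ and put $S'=\Lambda^{-1}S\Lambda$. Lemmas 1 and 4 give $\|S'-I\|_2\le3h$, so $\log\chi(S')\le6h$. The claim follows from

$$
(I+E)M(I+E)^T=O\Lambda S'S'^T\Lambda O^T.\qquad∎
$$

*Choice of constants.* Put $\rho_*=d^{c_0}u_*$, so that $\kappa(B)\rho\le\rho_*$. Let $\theta=C_1K^{20}\rho_*$, where the absolute constant $C_1$ is large enough to cover the $O(\cdot)$ terms below. None of their constants depends on $j$ or $s$. By (5) and (10),

$$
2^s\le60\,\epsilon^{-1}\log\nu,\qquad\theta\le C_1\nu^{200+c_0-c}\epsilon/s.
$$

Since $\nu\ge4$, we can choose $c$ so that

$$
26\cdot2^s\theta\le\tfrac12\nu^{-4},\qquad400\,s\theta\le\log(1+\epsilon). \tag{15}
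$$

Hats denote computed quantities, and $M_j=\widehat F_j\widehat F_j^T$.

*1) The start.* The computed $\widehat\Omega$ is within $\rho$ of an orthogonal $\Omega$ satisfying $\Omega\widehat S=G+\Xi$, where $\widehat S$ is upper triangular and $\|\Xi\|_F\le3\rho\|G\|_F$. Put $Z=\Omega^TV_B$ and $M=Z\Gamma^2Z^T$. By (14),

$$
\sigma_{\min}(Z_{[k]})\ge\frac{2.8\nu^{-4}-3\rho}{1+3\rho}\ge2.5\,\nu^{-4}. \tag{16}
$$

The matrix $\widehat F_0^T$ is the exact R-factor of $B\Omega+\Xi_0$, where $\|\Xi_0\|_F=O(\rho)\|B\|_2$. Writing $B\Omega+\Xi_0=B\Omega(I+E_0^T)$ gives

$$
M_0=(I+E_0)M(I+E_0)^T,\qquad\|E_0\|_F=O(\kappa(B)\rho)\le\theta. \tag{17}
$$

*2) The error in one pass.* Let $t=2^j$. Suppose that $\widehat F_j=N\Delta$ has positive diagonal and $\chi(\widehat F_j\Gamma^{-t})\le K$. The diagonal entries of this triangular product lie in $[1/K,K]$. Thus, with $\Theta=\Delta\Gamma^{-t}$,

$$
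\chi(\Theta)\le2K,\qquad\chi(N)\le2K^2.
$$

Let $S=\mathrm{rf}(N)$. The computed factor is $\widehat S=\mathrm{rf}(N+\Xi)$ with $\|\Xi\|_F\le\rho_*\|N\|_2$. Write

$$
N+\Xi=\mathrm{qf}(N)(I+H)S,\qquad\|H\|_F\le4K^4\rho_*.
$$

Lemma 4(b) gives

$$
\|\widehat S-S\|_F\le24K^6\rho_*,\qquad
\|\mathrm{qf}(N+\Xi)-\mathrm{qf}(N)\|_F\le16K^4\rho_*. \tag{18}
$$

On lower triangular matrices, the map

$$
T\mapsto\Delta^2T\Delta^{-2}=\Theta^2(\Gamma^{2t}T\Gamma^{-2t})\Theta^{-2}
$$

increases either norm by a factor of at most $(2K)^4$, by Lemma 1. Hence $Y$ in (4) satisfies $\chi(Y)\le32K^6$ and $\|\widehat Y-Y\|_F=O(K^{10}\rho_*)$. The latter bound also covers entries set to zero.

The computed product is therefore $NY+\Xi'$, with $\Xi'$ lower triangular and $\|\Xi'\|_F=O(K^{12}\rho_*)$. Set $E_{j+1}=\Xi'Y^{-1}N^{-1}$. This matrix is lower triangular, its Frobenius norm is $O(K^{20}\rho_*)$, and

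$$
\widehat F_{j+1}=(I+E_{j+1})\widehat F_j\,\mathrm{rf}(\widehat F_j)^T.
$$

So $\widehat F_{j+1}$ has positive diagonal, and

$$
M_{j+1}=(I+E_{j+1})M_j^2(I+E_{j+1})^T,\qquad\|E_{j+1}\|_F\le\theta. \tag{19}
$$

*3) The scaled factors stay well conditioned.* Define $Z_0=(I+E_0)Z$ and, with $t=2^j$,

$$
Z_{j+1}=(I+E_{j+1})\,Z_j\,\Gamma^{2t}\mathrm{rf}(Z_j)^T\Gamma^{-2t}.
$$

We prove by induction on $j\le s$ that

$$
M_j=Z_j\Gamma^{2t}Z_j^T,\qquad
a_j:=\|Z_j^TZ_j-I\|_F\le12\cdot2^j\theta,\qquad
\|Z_j-Z\|_F\le26\cdot2^j\theta. \tag{20}
$$

For $j=0$ this follows from (17), and in fact $a_0\le3\theta$.

Assume (20) up to an index $j<s$. By (15) and (16), $Z_j$ is regular. Lemma 3 then supplies the hypothesis of part 2, so (19) holds. Substituting $Z_j^TZ_j=\mathrm{rf}(Z_j)^T\mathrm{rf}(Z_j)$ into $M_j^2$ gives the first identity in (20) for $j+1$.

Write $a=a_j$, $C=Z_j^TZ_j-I$ and $H=\mathrm{rf}(Z_j)^T-I$. By Lemma 4(a) and the identity $H+H^T=C-HH^T$,

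$$
\|H\|_F\le a,\qquad\|H+H^T\|_F\le a+a^2.
$$

Both bounds also hold for $H'=\Gamma^{2t}H\Gamma^{-2t}$, because this lower triangular matrix is entrywise no larger than $H$ in absolute value. For $Z'=Z_j(I+H')$,

$$
Z'^TZ'-I=(H'+H'^T)+H'^TH'+(I+H')^TC(I+H').
$$

Its Frobenius norm is at most $(a+a^2)+a^2+a(1+a)^2\le2a+5a^2$. Since $Z_{j+1}=(I+E_{j+1})Z'$,

$$
a_{j+1}\le2a_j+5a_j^2+3\theta.
$$

It follows that $b_j=1+5(a_j+3\theta)$ satisfies $b_{j+1}\le b_j^2$. As $b_0\le1+30\theta$, (15) gives

$$
b_{j+1}\le\exp(30\cdot2^{j+1}\theta)\le1+60\cdot2^{j+1}\theta.
$$

This is the required bound on $a_{j+1}$. Finally,

$$
\|Z_{j+1}-Z_j\|_F\le2a_j+2\theta\le26\cdot2^j\theta,
$$

which completes the induction. In particular, (19) holds for every pass, and $Z_s$ is regular.

*4) Taking roots.* Apply Lemma 5 to (17) and (19), and then use (13). We obtain orthogonal matrices $O_j$ with $\|O_j-I\|_F\le4\theta$ such that

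$$
\operatorname{dist}(M_0,O_0MO_0^T)\le6\theta,
$$

$$
\operatorname{dist}\big(M_j^{1/2^j},\ O_jM_{j-1}^{1/2^{j-1}}O_j^T\big)\le6\theta\,2^{-j}\qquad(1\le j\le s).
$$

The product $O=O_s\cdots O_0$ therefore satisfies

$$
\|O-I\|_F\le4(s+1)\theta,\qquad\operatorname{dist}(M_s^{1/2^s},OMO^T)\le12\theta.
$$

Let $W=\mathrm{qf}(\widehat F_s)$ and $W_1=O^TW$. Lemma 3 and (5) give

$$
\operatorname{dist}(W_1^TMW_1,\Gamma^2)\le\eta:=\tfrac12\log(1+\epsilon)+12\theta.
$$

As in Appendix A, it follows that $\mathrm{rf}(B\Omega W_1)=\Gamma T$, where $T$ is upper triangular and $\chi(T)\le e^\eta\le3/2$.

*5) The last steps.* The estimate (18) applies to $\widehat F_s$ as well. Hence $\widehat W$ is within $\rho$ of an orthogonal $W_2$ with $\|W_2-W\|_F\le\theta$. For some orthogonal $Q_\circ$ within $\rho$ of the computed $\widetilde Q$,

$$
Q_\circ\widehat R=B\Omega W_2+\Xi,\qquad\|\Xi\|_F=O(\rho)\|B\|_2. \tag{21}
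$$

The right side equals $B\Omega W_1(I+J)$, where

$$
\|J\|_F\le\|W_2-W_1\|_F+\|B^{-1}\Xi\|_F\le(4s+6)\theta\le10s\theta.
$$

Consequently,

$$
\widehat R=\mathrm{rf}\big(\Gamma(I+TJT^{-1})T\big),\qquad\|TJT^{-1}\|_F\le23s\theta\le1/12.
$$

By Lemma 4(c), $I+TJT^{-1}=X_LX_U$, where $\log\chi(X_L)$ and $\log\chi(X_U)$ are at most $92s\theta$. Lemma 2, applied to the factors $X_L$ and $X_UT$, gives

$$
\log\chi(\Gamma^{-1}\widehat R)\le\eta+184s\theta.
$$

Thus the error that the low-precision passes leave in $W$ is not multiplied by $\kappa(B)$.

For the last QR factorization, there is an orthogonal $W_3$ within $\rho$ of the computed $\widetilde P$ such that

$$
\widehat LW_3^T=\widehat R+\Xi',\qquad\|\Xi'\|_F\le\rho\|\widehat R\|_2. \tag{22}
$$

Since $\|\widehat R^{-1}\Xi'\|_2=O(\kappa(B)\rho)\le\theta$, we have $\log\chi(\Gamma^{-1}\widehat L)\le\eta+186s\theta$. By (15), both logarithms are at most

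$$
\tfrac12\log(1+\epsilon)+198s\theta\le\log(1+\epsilon).
$$

The residual bound follows from (21) and (22) with $P_\circ=\Omega W_2W_3$. ∎

## Appendix D: Proof of Theorem 4

Let $\alpha=(1+\epsilon)^2$. For a unit vector $v\in\mathbb R^d$, put

$$
B(v)=I+(\alpha-1)vv^T.
$$

Fix the random sources of the circuit. Every matrix in the circuit is then a smooth, nonsingular and *even* function of $v$. We show that a shallow circuit varies slowly with $v$, and that a slowly varying even function cannot align with $v$.

A dot denotes differentiation along a unit tangent vector of the sphere. Say that $X(v)$ has *weight* $w\ge0$ if, at every point and in every such direction,

$$
\kappa(X)\le e^{w/2},\qquad\|\dot XX^{-1}\|_F\le e^w-1,\qquad\|X^{-1}\dot X\|_F\le e^w-1.
$$

Constant orthogonal matrices have weight $0$. The input has weight $2\log\alpha$, because $\kappa(B)=\alpha$, $\|B^{-1}\|_2=1$ and $\|\dot B\|_F=\sqrt2(\alpha-1)\le\alpha^2-1$. Transposition and inversion exchange the two derivative bounds, so they preserve weight. We claim that a gate at most doubles it.

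*Products.* If $X$ and $Y$ have weight $w$, then $\kappa(XY)\le e^w$ and

$$
(\dot XY+X\dot Y)(XY)^{-1}=\dot XX^{-1}+X(\dot YY^{-1})X^{-1}.
$$

The Frobenius norm of this matrix is at most $(1+e^{w/2})(e^w-1)\le e^{2w}-1$. The other derivative bound is symmetric.

*QR factorizations.* Let $X=QS$ have weight $w$. Then

$$
H:=Q^T(\dot XX^{-1})Q=Q^T\dot Q+\dot SS^{-1}
$$

is the sum of a skew-symmetric matrix and an upper triangular one. If $H_-$ is the strictly lower triangular part of $H$, these summands are $H_--H_-^T$ and $H-H_-+H_-^T$. Each has Frobenius norm at most $\sqrt2\|H\|_F$. Also, $\kappa(S)=\kappa(X)$ and $S^{-1}\dot S=S^{-1}(\dot SS^{-1})S$. All four derivative norms for $Q$ and $S$ are therefore at most

$$
\sqrt2\,e^{w/2}(e^w-1)\le(e^w+1)(e^w-1)=e^{2w}-1.
$$

This proves the claim. The output thus has weight $w=2^{\ell+2}\log(1+\epsilon)$, and its first column satisfies $\|\dot x\|_2\le e^w-1$.

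Let $f(v)=x(v)^Tv$, so that $|\dot f|\le e^w$. Since $x$ is even, $f$ is odd and has mean zero for uniformly distributed $v$. The Poincaré inequality on the sphere states that $\operatorname{Var}f\le\mathbb E\|\nabla f\|_2^2/(d-1)$. Hence

$$
\mathbb E_vf^2\le\frac{e^{2w}}{d-1}. \tag{23}
$$

This holds for every value of the random sources.

On the other hand, $\sigma_2(B(v))=1$ and

$$
\|(I-xx^T)B(v)\|_2^2=1+(\alpha^2-1)(1-f^2).
$$

So (11) forces $f^2\ge\alpha/(\alpha+1)>1/2$. By hypothesis, this happens with probability at least $1/2$ for every $v$. Averaging over both $v$ and the sources gives $\mathbb Ef^2\ge1/4$. Comparison with (23) yields

$$
2^{\ell+3}\log(1+\epsilon)=2w\ge\log\frac{d-1}4,
$$

which is the stated bound. ∎
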